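# Duality for non-convex variational problems of higher order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of
$$\int_\Omega f(x,u,-\Delta u)\,dx$$
on a smooth bounded domain of $\mathbb R^N$, under Navier or Neumann conditions. The integrand $f(x,t,v)$ is continuous and convex in $v$, and satisfies quadratic growth and coercivity bounds. We introduce a convex dual problem on $\Omega\times\mathbb R$, whose unknowns are a divergence-free field and a function monotone in $t$. We prove that there is no duality gap when the conjugate of $f$ with respect to $v$ is convex in $t$. For $N\ge2$ and energies of extended Fisher–Kolmogorov type, the resulting threshold is sharp, even if null Lagrangians of all orders are allowed.

We also obtain a classification at every order. Let $N\geq2$, and let $P$ be a nonconstant polynomial which is positive on $[0,\infty)$. The calibration method is exact for $\frac12\langle P(-\Delta)u,u\rangle-\int G(x,u)$, on all such domains and for all continuous $G$ that are convex in $u$ and satisfy a growth bound ensuring coercivity, if and only if $1/P$ is completely monotone.

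## 1. Introduction

This paper deals with convex duality for problems such as
$$\mathcal I(\Omega):=\inf\Big\{\int_\Omega f(x,u,-\Delta u)\,dx\ :\ u\in H^2(\Omega),\ u=0\text{ on }\Gamma_0,\ \partial_\nu u=0\text{ on }\Gamma_1\Big\},\tag{1}$$
where $(\Gamma_0,\Gamma_1)$ is a partition of $\partial\Omega$ and the functional is not convex.

For scalar problems of first order, Bouchitté and Fragalà [5,6] showed that the minimum equals the maximal flux of a divergence-free field on $\Omega\times\mathbb R$, subject to a pointwise convex constraint. Their work builds on the calibration method of [1]; see [12,15] for related formulations. In [5, Remark 1], and again in [6], they ask whether the method can be adapted to integrals containing second derivatives. The obstacle is that the first-order proof rests on a coarea formula, and ultimately on the possibility of replacing two competitors by their maximum and minimum. This is not possible in $H^2$.

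One may regard (1) as a first-order problem for the pair $(u,\nabla u)$. For vectorial problems with $N\ge2$, however, the general exactness results require joint convexity [9,10], and two-valued maps can produce a gap [12]. Convex lower bounds that apply to (1) have been proposed in [7,17]. To our knowledge, no general exactness theorem was available for non-convex problems of higher order in several variables. Two cases to keep in mind are:

– the *extended Fisher–Kolmogorov energy*, with $\beta>0$ and a multi-well potential $W$,
$$\int_\Omega \tfrac12|\Delta u|^2+\tfrac\beta2|\nabla u|^2+W(x,u)\,dx;\tag{2}$$

– the *optimal control* of $-\Delta u=v$, with a convex cost $j(x,v)$ and a convex reward $G(x,u)$, so that $f=j-G$.

We show that the duality does extend to higher order, and we locate its limits. Theorem 2.1 gives a dual problem for (1), still posed on $\Omega\times\mathbb R$, which has no gap whenever the Hamiltonian $H=f_v^*$ is convex in $t$. For smooth data, this means that the Euler–Lagrange system $-\Delta u=H_w$, $-\Delta w=H_t$ is cooperative. Optimality conditions follow in Section 3. Theorem 4.1 is a converse for concave perturbations of uniformly convex energies. In particular, if $N\geq2$, the duality is exact for (2) on all domains and for all quadratically coercive $W$ with $W_{tt}\le\kappa$ precisely when $4\kappa\le\beta^2$. Finally, Theorem 5.1 treats operators $P(-\Delta)$ of any order, where the criterion is the complete monotonicity of $1/P$.

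Our substitute for the coarea formula is a Markov semigroup. An optimal generalized competitor carries a self-adjoint extension of the Laplacian to a larger space, and the semigroup of this extension preserves positivity. We compare it with the ordinary heat semigroup by rearranging in the fibres over $\Omega$. This comparison adapts the mass concentration technique of Steiner symmetrization [2]. We also use the relaxation of Markovian forms [14] and Toland's duality [16]. The use of double covers to detect a gap comes from [12]. The threshold $4\kappa=\beta^2$ is familiar from maximum principles for (2), see [3,4], and complete monotonicity is known to govern the positivity of functions of Stieltjes matrices [13].

Second derivatives enter our problems through the Laplacian (but see Remark 4). We do not treat clamped boundary conditions, and we do not claim that the dual supremum is attained.

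## 2. The duality result

Throughout, $\Omega\subset\mathbb R^N$ is bounded, open and connected, with $C^\infty$ boundary. Each of $\Gamma_0,\Gamma_1$ is a possibly empty union of components of $\partial\Omega$. Let $X$ be the space of competitors in (1), let $A=-\Delta$ with domain $X$, and let $\lambda_1\ge0$ be its first eigenvalue. The space $X_\infty:=\bigcap_jD(A^j)\subset C^\infty(\overline\Omega)$ is a core for every power of $A$.

We assume that $f:\overline\Omega\times\mathbb R^2\to\mathbb R$ satisfies, for some $\alpha,a,C>0$ and $\lambda<\lambda_1$,
$$f\text{ is continuous, and convex in }v;\tag{3}$$
$$\alpha v^2+a(tv-\lambda t^2)-C\le f(x,t,v)\le C(1+t^2+v^2);\tag{4}$$
$$H(x,t,w):=\sup_v\{wv-f(x,t,v)\}\ \text{ is convex in }t.\tag{5}$$
Since $\int uAu\ge\lambda_1\int u^2$, condition (4) makes the functional coercive and continuous on $X$, and the infimum (1) is attained.

A pair $(\sigma,w)\in C^\infty(\overline\Omega\times\mathbb R;\mathbb R^{N+1}\times\mathbb R)$, with $\sigma=(\sigma^x,\sigma^t)$, is called *admissible* if
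$$\operatorname{div}\sigma=0,\qquad \sigma^x\cdot\nu=0\ \text{ on }\Gamma_1\times\mathbb R,\qquad w(\cdot,0)=0\ \text{ on }\Gamma_0,$$
$$\partial_tw\ge0,\qquad \sigma^t\ge H(x,t,w)+\frac{|\sigma^x-\nabla_xw|^2}{4\,\partial_tw}.\tag{6}$$
Here $0/0=0$, and $c/0=+\infty$ for $c>0$. Admissible pairs form a convex set. The dual problem is
$$\mathcal I^*(\Omega):=\sup\Big\{-\int_\Omega\sigma^t(x,0)\,dx\ :\ (\sigma,w)\text{ admissible}\Big\}.$$

**Theorem 2.1.** *If (3)–(5) hold, then $\mathcal I(\Omega)=\mathcal I^*(\Omega)$.*

**Remark 1.** Condition (5) is preserved when an arbitrary function $G(x,t)$, convex in $t$, is subtracted from $f$. Thus it does not force the functional to be close to a convex one. The hypotheses are also preserved by the substitution $u\mapsto u+u_0$ with $u_0\in C^2(\overline\Omega)$, so non-homogeneous boundary data are covered.

**Remark 2.** For fixed $w$, (6) is the constraint of [5] for the first-order integrand $\partial_tw\,|z|^2+\nabla_xw\cdot z-H(x,t,w)$. The particular choice $\sigma^x=\nabla_xw$ gives essentially the lifting proposed in [17].

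**Remark 3.** The following terminology allows us to state negative results that do not depend on a particular dual problem. A *null minorant* of a Lagrangian $\mathcal L$ is a continuous function $\Lambda\le\mathcal L$ of $x$ and of finitely many derivatives of $u$ at $x$, such that $c(\Lambda):=\int_\Omega\Lambda[u]$ is the same for all $u\in X_\infty$. We call the problem *exact* if $\sup_\Lambda c(\Lambda)$ equals its minimum. Adding a null Lagrangian to $\mathcal L$ does not affect exactness.

One inequality in Theorem 2.1 is immediate. Maximizing over $z$ and $v$, we see that (6) is equivalent to
$$\Lambda_{\sigma,w}:=-\sigma^t+(\sigma^x-\nabla_xw)\cdot z-\partial_tw\,|z|^2+wv\ \le\ f(x,t,v)\qquad\forall (z,v)\in\mathbb R^N\times\mathbb R.\tag{7}$$
Put $S(x,t)=\int_0^t\sigma^x$ and evaluate at $(t,z,v)=(u,\nabla u,Au)$. For bounded $u\in X$,
$$\Lambda_{\sigma,w}[u]=-\sigma^t(x,0)+\operatorname{div}\big(S(x,u)-w(x,u)\nabla u\big),\tag{8}$$
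and the field in parentheses has zero normal trace. Hence $\Lambda_{\sigma,w}$ is a null minorant with constant $-\int\sigma^t(x,0)\,dx$. By density of $X_\infty$, we get $\mathcal I^*(\Omega)\le\mathcal I(\Omega)$. The reverse inequality needs two preliminary results.

### 2.1. Lifting the Laplacian

We work at an arbitrary order $m\geq1$, in view of Section 5. Let $d=\lceil m/2\rceil$ and $d'=\lfloor m/2\rfloor$. The variables $t_j\in\mathbb R$ and $z_j\in\mathbb R^N$ stand for $A^ju$ and $\nabla A^ju$. Set
$$\zeta=(t_0,\dots,t_{d'},z_0,\dots,z_{d-1}),\qquad \mathbf t=(t_0,\dots,t_{d-1}),\qquad\rho=1+|\zeta|^2.$$
For $m=2$, we simply have $\zeta=(t,v,z)$ and $\mathbf t=t$. Let $V$ be the space of continuous functions $\Phi(x,\zeta)$, $x\in\overline\Omega$, with finite norm $\sup|\Phi|/\rho$.

Let $\mathcal D$ be the space of smooth functions $F(x,\mathbf t)$ with $|\nabla_{\mathbf t}F|\le C$, $|\nabla_xF|\le C(1+|\mathbf t|)$, and $F(\cdot,0)=0$ on $\Gamma_0$. Write $DF=\nabla_xF+\sum_{j<d}\partial_{t_j}F\,z_j$. Consider the fields
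$$J=S(x,\mathbf t)-\sum_{j<d'}w_j(x,\mathbf t)\,z_j,\qquad w_j\in\mathcal D,$$
where $S$ is smooth and satisfies

- $|\nabla_xS|\le C(1+|\mathbf t|^2)$ and $|\nabla_{\mathbf t}S|\le C(1+|\mathbf t|)$;
- $S\cdot\nu=0$ on $\Gamma_0\times\{0\}$ and on $\Gamma_1\times\mathbb R^d$.

Their total divergences
$$\operatorname{Div}J=\operatorname{div}_xS+\sum_{j<d}\partial_{t_j}S\cdot z_j+\sum_{j<d'}\big(w_jt_{j+1}-Dw_j\cdot z_j\big)$$
form a subspace $\mathcal N\subset V$. Elements of $\mathcal N$ have zero integral along every $u\in X_\infty$. By solving a Neumann problem, one sees that $\mathcal N$ contains all smooth functions of $x$ with zero mean.

Given a measure $\mu=dx\otimes\mu_x(d\zeta)$, where the $\mu_x$ are probabilities, let $\mathcal H\subset L^2(\mu)$ be the subspace of functions of $(x,\mathbf t)$. Let $\mathsf E$ be the conditional expectation onto $\mathcal H$. We regard $L^2(\Omega)$ as a subspace of $\mathcal H$.

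**Proposition 2.2.** *Let $\mathcal L\in V$ satisfy $\mathcal L-\Lambda_0\ge\delta\rho-C$ for some $\Lambda_0\in\mathcal N$ and $\delta>0$. Put*
$$\mathcal J:=|\Omega|\,\sup\{c\in\mathbb R:\ c+\Lambda\le\mathcal L\text{ for some }\Lambda\in\mathcal N\}.$$
*Then there are a positive linear functional $\ell$ on $V$, a measure $\mu$ as above, and a self-adjoint operator $\tilde A\ge0$ on $\mathcal H$, with the following properties.*

*(a) $\ell(\mathcal L)\le\mathcal J$. For $\Phi\in V$, one has $\ell(\Phi)\ge\int\Phi\,d\mu$ if $\Phi\ge0$, and $\ell(\Phi)=\int\Phi\,d\mu$ if $|\Phi|\le C(1+|\mathbf t|)(1+|\zeta|)$.*

*(b) The semigroup $e^{-\tau\tilde A}$ preserves positivity and coincides with $e^{-\tau A}$ on $L^2(\Omega)$.*

*(c) $\tilde At_j=\mathsf Et_{j+1}$ for $j<d'$, and $\|\tilde A^{1/2}t_j\|^2\le\ell(|z_j|^2)$ for $j<d$.*

**Proof.** *Step 1: separation.* The number $\bar c=\mathcal J/|\Omega|$ is finite. The affine space $\mathcal L-\bar c+\mathcal N$ does not meet the open convex cone $\{\Phi:\inf\Phi/\rho>0\}$. By the Hahn–Banach theorem, there is a positive functional $\ell$ with
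$$\ell(\rho)>0,\qquad\ell|_{\mathcal N}=0,\qquad\ell(\mathcal L)\le\bar c\,\ell(1).$$
Since $\delta\ell(\rho)\le(\bar c+C)\ell(1)$, we may normalize $\ell(1)=|\Omega|$.

*Step 2: removal of the mass at $|\mathbf t|=\infty$.* Let $\chi_R=\chi(|\mathbf t|/R)$, where $\chi$ is smooth and nonincreasing, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. By monotonicity, $\ell_0(\Phi):=\lim_{R\to\infty}\ell(\chi_R\Phi)$ exists for $\Phi\ge0$, hence for every $\Phi\in V$. Moreover $\ell_0(1)=\ell(1)$, because $0\le1-\chi_R\le\rho/R^2$.

For $J$ as above, $\operatorname{Div}(\chi_RJ)$ belongs to $\mathcal N$, and
$$|\operatorname{Div}(\chi_RJ)-\chi_R\operatorname{Div}J|=|D\chi_R\cdot J|\le C\rho\,(\chi_{2R}-\chi_{R/2}).$$
The value of $\ell$ on the right-hand side tends to $0$, so $\ell_0|_{\mathcal N}=0$. Since $\mathcal L-\Lambda_0+C\ge0$, we also have $\ell_0(\mathcal L)\le\ell(\mathcal L)$. Replacing $\ell$ by $\ell_0$, we may therefore assume that $\ell(\Phi)=\lim\ell(\chi_R\Phi)$.

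Let $\mu$ represent $\ell$ on compactly supported functions. Then $\int\Phi\,d\mu\le\ell(\Phi)$ for $\Phi\ge0$, and in particular $\rho\in L^1(\mu)$. If $\Phi=o(\rho)$ at infinity, then $\Phi$ is a limit in $V$ of compactly supported functions, so $\ell(\Phi)=\int\Phi\,d\mu$. Applying this to $\chi_R\Phi$ and letting $R\to\infty$ completes (a). Testing with functions of $x$ shows that the $x$-marginal of $\mu$ is $dx$.

*Step 3: the operator.* On $\mathcal D$, define $\mathcal E(F,F')=\ell(DF\cdot DF')$ and $\mathcal E(F)=\mathcal E(F,F)$. The choices $J=F\nabla\varphi$ and $J=Fz_j$ give
$$\mathcal E(F,\varphi)=\int F\,A\varphi\,d\mu\quad(\varphi\in X_\infty),\qquad \mathcal E(F,t_j)=\int F\,t_{j+1}\,d\mu\quad(j<d').\tag{9}$$
For $g\in\mathcal H$, set
$$\overline{\mathcal E}(g)=\inf\{\liminf\mathcal E(F_n):\ F_n\in\mathcal D,\ F_n\to g\text{ in }\mathcal H\}.$$
This functional is lower semicontinuous and $2$-homogeneous. It inherits from $\mathcal E$ one inequality in the parallelogram law, and homogeneity then gives the other. It is finite on $\mathcal D$, which is dense in $\mathcal H$. Hence it is the closed quadratic form of a self-adjoint operator $\tilde A\ge0$.

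Replacing $F_n$ by $(F_n^2+n^{-2})^{1/2}-n^{-1}$ shows that $\overline{\mathcal E}(|g|)\le\overline{\mathcal E}(g)$. By the Beurling–Deny criterion [8, Theorem 1.3.2], this inequality implies that $e^{-\tau\tilde A}$ preserves positivity.

Suppose that $F_0\in\mathcal D$ and $h\in\mathcal H$ satisfy $\mathcal E(F,F_0)=\langle F,h\rangle$ for all $F\in\mathcal D$. Then $F_0$ minimizes $\mathcal E-2\langle\cdot,h\rangle$ on $\mathcal D$. It therefore minimizes $\overline{\mathcal E}-2\langle\cdot,h\rangle$ on $\mathcal H$, which means that $\tilde AF_0=h$. So (9) yields $\tilde A\varphi=A\varphi$ and $\tilde At_j=\mathsf Et_{j+1}$. The first identity, applied to the eigenfunctions of $A$, completes (b). Finally, $\overline{\mathcal E}(t_j)\le\mathcal E(t_j)=\ell(|z_j|^2)$. □

For $g\in\mathcal H$, let $r\mapsto g_r(x)$, $0<r<1$, be the nondecreasing rearrangement of $g(x,\cdot)$ with respect to $\mu_x$. Each $g_r$ belongs to $L^2(\Omega)$. Put $g^\star_r=\int_r^1g_{r'}\,dr'$.

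**Lemma 2.3.** *Let $\phi$ be the Laplace transform of a finite positive measure on $[0,\infty)$, and put $T=\phi(A)$, $\tilde T=\phi(\tilde A)$. For every $g\in\mathcal H$,*
$$(\tilde Tg)^\star_r\le Tg^\star_r,\quad\text{with equality for }r=0,\tag{10}$$
$$\langle g,\tilde Tg\rangle\le\int_0^1\langle g_r,Tg_r\rangle\,dr.\tag{11}$$

**Proof.** By (b), $\tilde T$ preserves positivity and extends $T$. Being self-adjoint, it commutes with the orthogonal projection $\mathsf Mg=\int g\,d\mu_x$ onto $L^2(\Omega)$. This gives the equality for $r=0$.

For $0<r<1$ and $\theta\in L^2(\Omega)$, one has $g^\star_r\le(1-r)\theta+\mathsf M(g-\theta)_+$, with equality for $\theta=g_r$. With this choice of $\theta$, positivity gives $(\tilde Tg-T\theta)_+\le\tilde T(g-\theta)_+$. Consequently
$$(\tilde Tg)^\star_r\le(1-r)T\theta+T\mathsf M(g-\theta)_+=Tg^\star_r.$$

By the Hardy–Littlewood inequality, $\langle g,\tilde Tg\rangle\le\int_0^1\langle g_r,(\tilde Tg)_r\rangle\,dr$. By (10), for a.e. $x$, the function $r\mapsto Tg_r-(\tilde Tg)_r$ has zero mean and a nonnegative integral on every interval $(r_0,1)$. Its integral against the nondecreasing function $g_r$ is thus nonnegative. This proves (11). □

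### 2.2. Ordered families in finite dimension

Fix a finite partition of $\Omega$ into cells of positive measure. Let $Y\subset L^2(\Omega)$ be the space of functions which are constant on each cell. Let $B$ be a symmetric operator on $Y$, with $B\ge\lambda'>\lambda$, satisfying the strong maximum principle:
$$y\in Y,\quad y\ge0,\quad y\not\equiv0,\quad y=0\text{ on a cell}\quad\Longrightarrow\quad By<0\text{ on that cell}.\tag{12}$$
A *chain* is a family $(u_i,v_i)_{1\le i\le k}$ in $Y\times Y$ such that
$$u_1\le\dots\le u_k,\qquad v_i=Bu_i+\xi_{i-1}-\xi_i,\qquad \xi_i\ge0,\quad\xi_0=\xi_k=0.$$

**Lemma 2.4.** *Suppose that $f$ is independent of $x$ on each cell, and satisfies (3)–(5) there. Then every chain satisfies*
$$\frac1k\sum_{i=1}^k\int_\Omega f(x,u_i,v_i)\,dx\ \ge\ \min_{u\in Y}\int_\Omega f(x,u,Bu)\,dx.$$

**Proof.** Since $\sum_iu_i(\xi_{i-1}-\xi_i)=\sum_{i<k}\xi_i(u_{i+1}-u_i)\ge0$, condition (4) gives
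$$\sum_i\int_\Omega f(x,u_i,v_i)\,dx\ge\sum_i\big(\alpha\|v_i\|^2+a(\lambda'-\lambda)\|u_i\|^2-C|\Omega|\big).\tag{13}$$
Hence there is a chain of length $k$ with least energy.

We may assume that $H$ is smooth in $(t,w)$, with $H_{tt}$ and $H_{ww}$ bounded below by a positive constant. Indeed, let $H_\varepsilon$ be the convolution of $H$ with a product of even mollifiers of width $\varepsilon$, plus $\varepsilon(t^2+w^2)$. Since $H$ is separately convex with quadratic growth,
$$0\le H_\varepsilon-H\le C\varepsilon(1+t^2+w^2).$$
The subgradients of $f$ in $v$ have linear growth, so the conjugate $f_\varepsilon$ of $H_\varepsilon$ in $w$ satisfies $0\le f-f_\varepsilon\le C\varepsilon(1+t^2+v^2)$. By (13), coercivity is uniform for small $\varepsilon$, and the claim passes from $f_\varepsilon$ to $f$.

It now suffices to show that $\xi=0$ for a chain of least energy. Put $w_i=f_v(x,u_i,v_i)$, and omit $x$ from the notation. The constraints are linear, so there are multipliers $\eta_i\ge0$, with $\eta_0=\eta_k=0$, such that
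$$Bu_i+\xi_{i-1}-\xi_i=H_w(u_i,w_i),\qquad Bw_i-\eta_{i-1}+\eta_i=H_t(u_i,w_i).$$
Moreover, the differences $\dot u_i=u_{i+1}-u_i$ and $\dot w_i=w_{i+1}-w_i$ satisfy
$$\dot u_i\ge0,\qquad\dot w_i\ge0,\qquad\eta_i\dot u_i=0,\qquad\xi_i\dot w_i=0.$$

Let $p_i$ and $q_i$ be the increments of $H_w$ and $H_t$ from $(u_i,w_i)$ to $(u_{i+1},w_{i+1})$. Let $(\mathsf D\xi)_i=2\xi_i-\xi_{i-1}-\xi_{i+1}$, which defines a symmetric positive definite matrix on $\mathbb R^{k-1}$. Subtracting consecutive equations gives
$$p_i-B\dot u_i=(\mathsf D\xi)_i,\qquad q_i-B\dot w_i=-(\mathsf D\eta)_i.\tag{14}$$
Thus, on each cell,
$$\sum_i\big[\eta_ip_i-\eta_iB\dot u_i+\xi_iq_i-\xi_iB\dot w_i\big]=0.$$
Where $\eta_i>0$ we have $\dot u_i=0$. There $B\dot u_i\le0$ by (12), and $p_i\ge0$ by convexity in $w$. Likewise, where $\xi_i>0$ we have $\dot w_i=0$, so $B\dot w_i\le0$, and $q_i\ge0$ by convexity in $t$. All four products are therefore nonnegative, and they must all vanish.

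On a cell where $\eta_i>0$, we get $\dot u_i=p_i=0$. By strict convexity $\dot w_i=0$, hence $q_i=0$ and $(\mathsf D\eta)_i=B\dot w_i\le0$. So $\eta\cdot\mathsf D\eta\le0$ on every cell, and $\eta\equiv0$.

If $\xi_i>0$ on some cell, then $\dot w_i=B\dot w_i=0$ there, and (12) forces $\dot w_i\equiv0$. By (14), $q_i\equiv0$. By strict convexity $\dot u_i\equiv0$, hence $p_i\equiv0$ and $(\mathsf D\xi)_i\equiv0$. So $\xi\cdot\mathsf D\xi=0$ on every cell, and $\xi\equiv0$. □

### 2.3. Proof of Theorem 2.1

*Step 1: lifting.* We apply Proposition 2.2 with $m=2$ and $\mathcal L=f$. To check its hypothesis, take $\psi=\varepsilon+(A-\lambda)^{-1}1$, with $\varepsilon>0$ and $\lambda\varepsilon<1$. Then $\psi\ge\varepsilon$, and the field $b=\nabla\psi/\psi$ is tangent to $\Gamma_1$. A computation gives
$$tv-\lambda t^2-\operatorname{Div}(t^2b-tz)=|z-tb|^2+(1-\lambda\varepsilon)\,t^2/\psi.$$
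By (4), we can take $\Lambda_0=a\operatorname{Div}(t^2b-tz)$.

If $c+\operatorname{Div}(S-wz)\le f$, put $\sigma=(\partial_tS,-c-\operatorname{div}_xS)$. By (7), the pair $(\sigma,w)$ is admissible, and its dual value is $c|\Omega|$. Hence $\mathcal J\le\mathcal I^*(\Omega)$.

Let $\bar v=\tilde At=\mathsf Ev$. Let $u_r$ be the rearrangement of $t$, and put $v_r(x)=\bar v(x,u_r(x))$. Since $f+C(1+t^2)\ge0$, property (a) and Jensen's inequality give
$$\mathcal I^*(\Omega)\ge\int f\,d\mu\ge\int f(x,t,\bar v)\,d\mu=\int_0^1\!\!\int_\Omega f(x,u_r,v_r)\,dx\,dr.\tag{15}$$

*Step 2: comparison.* For $\tau>0$, put
$$R_\tau=(1+\tau A)^{-1},\qquad\tilde R_\tau=(1+\tau\tilde A)^{-1},\qquad A_\tau=(1-R_\tau)/\tau.$$
The functions $v^\tau_r(x)=(\tilde R_\tau\bar v)(x,u_r(x))$ converge to $v_r(x)$ in $L^2(\Omega\times(0,1))$ as $\tau\to0$. For a.e. $x$, the function $r\mapsto u_r-\tau v_r^\tau$ is equimeasurable with $\tilde R_\tau t=t-\tau\tilde R_\tau\bar v$. Its integral over $(r,1)$ is thus at most $(\tilde R_\tau t)^\star_r$. By (10),
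$$\int_r^1\big(v^\tau_{r'}-A_\tau u_{r'}\big)\,dr'\ge0,\qquad\text{with equality for }r=0.\tag{16}$$

*Step 3: discretization.* Take a partition with cells of diameter at most $h$. Let $\Pi$ be the orthogonal projection onto $Y$, and let $B=\Pi A_\tau|_Y$. Then (12) holds, because $R_\tau$ has a strictly positive kernel. Also $B\ge\lambda_1/(1+\tau\lambda_1)$, which exceeds a fixed $\lambda'>\lambda$ for small $\tau$.

Let $\Pi'$ denote averaging over the products of a cell with an interval $(\frac{i-1}k,\frac ik)$. By (16), the $k$ layers of
$$\hat u=\Pi'u,\qquad\hat v=B\hat u+\Pi'(v^\tau-A_\tau u)$$
form a chain. For fixed $\tau$, we have $(\hat u,\hat v)\to(u,v^\tau)$ in $L^2$ as $h\to0$ and $k\to\infty$. We can therefore choose $\tau_n\to0$, $h_n\le\tau_n^2$ and $k_n\to\infty$ so that these chains converge to $(u,v)$.

Let $x_n(x)$ be a fixed point of the cell containing $x$, and apply Lemma 2.4 to $f(x_n(x),t,v)$. By continuity and quadratic growth, the energies of our chains converge to the last integral in (15). We obtain $U_n\in Y_n$ and $V_n=B_nU_n$ with
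$$\limsup_n\int_\Omega f(x_n(x),U_n,V_n)\,dx\le\mathcal I^*(\Omega).$$

*Step 4: passage to the limit.* By (13), $U_n$ and $V_n$ are bounded in $L^2$. Moreover,
$$\langle U_n,V_n\rangle=\|\nabla R_{\tau_n}U_n\|^2+\tau_n^{-1}\|U_n-R_{\tau_n}U_n\|^2.$$
By Rellich's theorem, along a subsequence $U_n\to U$ strongly and $V_n\rightharpoonup V_\infty$ weakly in $L^2$. For $\varphi\in X_\infty$, we have $\|A_{\tau_n}(\Pi_n\varphi-\varphi)\|\le Ch_n/\tau_n\to0$. Hence
$$\langle V_\infty,\varphi\rangle=\lim\langle U_n,A_{\tau_n}\Pi_n\varphi\rangle=\langle U,A\varphi\rangle,$$
so $U\in X$ and $AU=V_\infty$.

Integrals with a nonnegative continuous integrand, convex in the last variable, are lower semicontinuous under weak convergence of that variable and strong convergence of the others [11]. Applying this to $f+C(1+t^2)$, we conclude that
$$\mathcal I(\Omega)\le\int_\Omega f(x,U,AU)\,dx\le\mathcal I^*(\Omega).\qquad\square$$

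## 3. Optimality conditions

**Corollary 3.1.** *Assume (3)–(5), and let $u\in X$ be bounded. Then $u$ is a global minimizer if and only if there are admissible pairs $(\sigma_n,w_n)$ such that $\Lambda_{\sigma_n,w_n}[u]\to f(x,u,Au)$ in $L^1(\Omega)$.*

*Moreover, $u$ and an admissible pair $(\sigma,w)$ are both optimal if and only if, at $(x,u(x))$ for a.e. $x$,*
$$w\in\partial_vf(x,u,Au),\qquad\sigma^x=\nabla_xw+2\,\partial_tw\,\nabla u,\qquad\sigma^t=H(x,u,w)+\partial_tw\,|\nabla u|^2.$$

**Proof.** By (8), the primal value minus the dual value is the integral along $u$ of
$$f-\Lambda_{\sigma,w}=\big[f+H-wv\big]+\big[\sigma^t-H-(\sigma^x-\nabla_xw)\cdot z+\partial_tw\,|z|^2\big].$$
Both brackets are nonnegative, and they vanish precisely under the stated conditions. Both assertions now follow from Theorem 2.1. □

**Example 1.** After an integration by parts, (2) has the form (1) with
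$$f=\tfrac12v^2+\tfrac\beta2tv+W(x,t),\qquad H=\tfrac12\big(w-\tfrac\beta2t\big)^2-W(x,t).$$
So there is no gap if $W$ is continuous, $W\ge\delta t^2-C$ for some $\delta>0$, and $W-\frac{\beta^2}8t^2$ is concave in $t$.

There is no gap either for $W=\frac14(1-t^2)^2$ and $\beta\ge\sqrt8$, with the homogeneous boundary conditions of (1). To see this, we truncate, in the spirit of [3]. Let $\tilde W=W$ on $[-1,1]$ and $\tilde W=(|t|-1)^2$ elsewhere. Then $\tilde W\le W$ and $\tilde W''\le2\le\beta^2/4$. A minimizer for $\tilde W$ solves
$$(A+\tfrac\beta2)^2u=g(u),\qquad g(t)=\tfrac{\beta^2}4t-\tilde W'(t),$$
where $g$ is odd, Lipschitz and nondecreasing. By elliptic regularity, $M=\|u\|_\infty$ is finite. The maximum principle gives $\frac{\beta^2}4M\le g(M)$, that is, $M\le1$. The two minima therefore agree. Finally, every pair admissible for $\tilde W$ is admissible for $W$.

## 4. The duality gap

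For a smooth integrand with $f_{vv}>0$, one has $H_{tt}=-\det\nabla^2_{t,v}f/f_{vv}$ at corresponding points. So (5) says that this determinant is nonpositive. The next result shows that no other choice of null Lagrangians can remove this condition.

**Theorem 4.1.** *Let $N\ge2$. Let $f_0\in C^2(\mathbb R^2)$ have bounded Hessian, and suppose that $f_0(t,v)-atv$ is uniformly convex for some $a>0$. The following are equivalent:*

*(i) $\det\nabla^2f_0\le0$ on $\mathbb R^2$;*

*(ii) problem (1) with $f=f_0(t+t_0,v+v_0)-G(x,t)$ is exact for all $\Omega,\Gamma_0,\Gamma_1$, all $(t_0,v_0)\in\mathbb R^2$, and all continuous $G$ which are convex and uniformly Lipschitz in $t$.*

*If (i) fails, there is a counterexample in which $\Omega$ is a ball.*

We begin with the quadratic case. We place three wells so that any two of them prefer opposite signs. A function cannot satisfy all three preferences, but a two-valued function can.

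**Proposition 4.2.** *Let $N\ge2$, and let $f_2=\frac12(c_2v^2+c_1tv+c_0t^2)$ be positive definite. There is a nonnegative $\eta\in C_c^\infty(\mathbb R^N)$ such that problem (1) with $f=f_2-\eta(x)|t|$ is not exact on the ball $B_R$, for all large $R$ and either boundary condition.*

**Proof.** *Step 1: the wells.* Write $P(s)=c_2s^2+c_1s+c_0=c_2(s+\omega^2)(s+\bar\omega^2)$, where $\omega=\gamma+i\gamma'$, $\gamma>0$ and $\gamma'\ne0$. The decaying fundamental solution of $P(-\Delta)$ is
$$K=\frac{K_\omega-K_{\bar\omega}}{c_2(\bar\omega^2-\omega^2)},$$
where $K_\omega$ is that of $-\Delta+\omega^2$. The asymptotics of Bessel functions give, for some $c>0$ and $\vartheta$,
$$K(x)=c\,|x|^{\frac{1-N}2}e^{-\gamma|x|}\big(\cos(\gamma'|x|+\vartheta)+o(1)\big)\qquad(|x|\to\infty),$$
and the derivatives of $K$ are $O(e^{-\gamma|x|})$. Near the origin, $K$ is bounded below by a positive constant. Indeed, for $N\le3$ it is continuous with positive Fourier transform, and for $N\ge4$ it tends to $+\infty$ like the fundamental solution of $c_2\Delta^2$.

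Fix $r_0>0$ with $\inf_{B_{2r_0}}K>0$ and $2r_0|\gamma'|<1$. Fix a nonzero radial function $0\le\eta_0\in C_c^\infty(B_{r_0})$. Let $x_1,x_2,x_3$ be the vertices of an equilateral triangle with large side $L$, where $\cos(\gamma'L+\vartheta)=-1$. Put $\eta_i=\eta_0(\cdot-x_i)$, $\eta=\eta_1+\eta_2+\eta_3$, and
$$e_0=\langle\eta_i,K*\eta_i\rangle,\qquad g=-\langle\eta_i,K*\eta_j\rangle\quad(i\ne j).$$
Then $g\ge c'L^{(1-N)/2}e^{-\gamma L}$ for some $c'>0$.

*Step 2: the minimum.* Let $E$ be the energy on $H^2(\mathbb R^N)$. Writing $\eta|u|=\max_{|q|\le\eta}qu$, we find
$$\inf E=-\tfrac12\sup\{\langle q,K*q\rangle:\ q=q_1+q_2+q_3,\ |q_i|\le\eta_i\}.$$
Given such $q_i$, choose signs $\epsilon_i$ with $\delta_i:=\|q_i-\epsilon_i\eta_i\|_1\le\|\eta_0\|_1$. Then
$$e_0-\langle q_i,K*q_i\rangle=\langle\eta_i-q_i,K*(\eta_i+q_i)\rangle\ge c''\delta_i,$$
with $c''>0$ independent of $L$. Replacing the $q_i$ by $\epsilon_i\eta_i$ changes the cross terms by only $o(1)\sum\delta_i$. For large $L$, the supremum is therefore reached at $q=\sum\epsilon_i\eta_i$ for some signs. Since the least value of $\sum_{i<j}\epsilon_i\epsilon_j$ is $-1$,
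$$\inf E=-\tfrac32e_0-g.$$
The same computation gives $E(u)\ge-e_0/2$ whenever $u$ vanishes on two of the wells.

Minimizers on $B_R$ have $u$ and $\Delta u$ bounded in $L^2(B_R)$, uniformly in $R$. A subsequence converges weakly in $H^2_{\rm loc}$ to an element of $H^2(\mathbb R^N)$. By lower semicontinuity,
$$\liminf_{R\to\infty}\mathcal I(B_R)\ge-\tfrac32e_0-g.\tag{17}$$

*Step 3: the bound on null minorants.* Let $u_i$ be $K*\eta_i$ multiplied by a smooth cutoff which equals $1$ on $B_{0.55L}(x_i)$ and vanishes outside $B_{0.55L+1}(x_i)$. Since $0.55<1/\sqrt3$, no point lies in all three supports when $L$ is large. For any quantity $\mathcal F$ depending on $u$, put
$$\Sigma(\mathcal F)=\tfrac12\sum_{i\ne j}\mathcal F[u_i-u_j]-\tfrac12\sum_i\big(\mathcal F[u_i]+\mathcal F[-u_i]\big)+\mathcal F[0].$$
The coefficients add up to $1$.

Let $\Lambda$ be a null minorant of any Lagrangian $\mathcal L$, on a ball containing the three supports, and put $\mathcal F=\mathcal L-\Lambda\ge0$. Outside the support of $u_3$, locality gives
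$$\Sigma(\mathcal F)=\tfrac12\big(\mathcal F[u_1-u_2]+\mathcal F[u_2-u_1]\big)\ge0.$$
The same holds outside the other two supports, so $\Sigma(\mathcal F)\ge0$ everywhere. Integrating,
$$c(\Lambda)\le\Sigma\Big(\int\mathcal L\Big).\tag{18}$$

For our energy, $E(0)=0$ and $E(\pm u_i)\ge-e_0/2$. Using $\eta|u|\ge(\eta_i-\eta_j)u$ and completing the square, we get
$$E(u_i-u_j)\le-(e_0+g)+C\|u_i-u_j-K*(\eta_i-\eta_j)\|_{H^2}^2=-(e_0+g)+O(e^{-1.05\gamma L}).$$
Hence $\Sigma(E)\le-\frac32e_0-3g+o(g)$. Fix $L$ so large that $\Sigma(E)\le-\frac32e_0-2g$. By (17), $\Sigma(E)<\mathcal I(B_R)$ for all large $R$, and (18) concludes the proof. □

**Proof of Theorem 4.1.** If (i) holds, then $f$ satisfies (3)–(5) with some $\lambda<0$, and Theorem 2.1 applies.

If (i) fails, we may assume after a translation that $\nabla^2f_0(0)$ is positive definite. Let $f_2$ be the quadratic Taylor term of $f_0$ at $0$. Take $\eta$ and $B_R$ from Proposition 4.2, with $\Gamma_1=\partial B_R$, and set
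$$f^\varepsilon(t,v)=\varepsilon^{-2}\big[f_0(\varepsilon t,\varepsilon v)-f_0(0)-\varepsilon\nabla f_0(0)\cdot(t,v)\big].$$
Under Neumann conditions, $v$ is a null Lagrangian. So the problem with integrand $f^\varepsilon-\eta|t|$ is equivalent, by scaling, to the one in (ii) with $G=\varepsilon\eta|t|+\partial_tf_0(0)\,t$.

Let $E^\varepsilon$ be its energy. The $f^\varepsilon$ have uniformly bounded Hessians and converge to $f_2$ in $C^1_{\rm loc}$. In particular, $\Sigma(E^\varepsilon)\to\Sigma(E)$. The functionals $\int f^\varepsilon(u,Au)$ are convex and uniformly coercive on $X$. If minimizers $u_\varepsilon$ of $E^\varepsilon$ converge weakly to $u$, convexity and dominated convergence give
$$\int f^\varepsilon(u_\varepsilon,Au_\varepsilon)\ge\int f^\varepsilon(u,Au)+\int\nabla f^\varepsilon(u,Au)\cdot\big(u_\varepsilon-u,A(u_\varepsilon-u)\big)\longrightarrow\int f_2(u,Au).$$
Thus $\liminf\min E^\varepsilon\ge\mathcal I(B_R)>\Sigma(E)$. By (18), the gap persists for small $\varepsilon$. □

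**Remark 4.** Let $N\ge2$ and $\beta,\kappa>0$. By Example 1 and Proposition 4.2, the problems (2) with $W$ continuous, $W\ge\delta t^2-C$ for some $\delta>0$, and $W-\frac\kappa2t^2$ concave in $t$ are all exact if and only if $4\kappa\le\beta^2$. Both proofs apply unchanged on flat tori, with a large torus in place of $B_R$. There $|\nabla^2u|^2-|\Delta u|^2$ is a null Lagrangian. So, for periodic problems, the same threshold holds with the full Hessian in place of the Laplacian.

## 5. Problems of arbitrary order

Let $P(s)=\sum_{i=0}^mc_is^i$ have degree $m\ge1$ and be positive on $[0,\infty)$. Write $u^{(2j)}=A^ju$ and $u^{(2j+1)}=\nabla A^ju$. We minimize over $D(A^{m/2})$ the energy
$$E(u)=\int_\Omega\Big(\frac12\sum_{i=0}^mc_i|u^{(i)}|^2-G(x,u)\Big)dx=\frac12\|P(A)^{1/2}u\|^2-\int_\Omega G(x,u)\,dx,\tag{19}$$
where
$$G\text{ is continuous, convex in }t,\text{ and }G(x,t)\le\tfrac b2t^2+C\text{ for some }b<\min_{[0,\infty)}P.\tag{20}$$
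Recall that $\phi$ is *completely monotone* if $(-1)^n\phi^{(n)}\ge0$ on $(0,\infty)$ for every $n\geq0$. By Bernstein's theorem [18], this holds if and only if $\phi$ is the Laplace transform of a positive measure.

**Theorem 5.1.** *Let $N\ge2$. Problem (19) is exact for all $\Omega,\Gamma_0,\Gamma_1$ and all $G$ satisfying (20) if and only if $1/P$ is completely monotone. In that case, null minorants in $\mathbb R+\mathcal N$ suffice, so the dual unknowns are functions on $\Omega\times\mathbb R^{\lceil m/2\rceil}$.*

**Remark 5.** The criterion always holds for $m=1$, in agreement with [5]. For $m=2$, it holds exactly when the roots of $P$ are real. For $m\ge3$, real roots are no longer necessary. For instance, let $P=(s+a_1)\big((s+a_2)^2+1\big)$ with $a_1>0$. Then $1/P$ is the Laplace transform of
$$e^{-a_1\tau}\int_0^\tau e^{(a_1-a_2)y}\sin y\,dy,$$
so the criterion holds if and only if $a_1\le a_2$.

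### 5.1. Sufficiency

Since $P(0)>0$, the measure given by Bernstein's theorem is finite. Hence $1/P$ is bounded on $\{\operatorname{Re}s>0\}$, and all roots of $P$ have negative real part. Factoring $P$ over $\mathbb R$ shows that every $c_i$ is positive. By (20), the Lagrangian in (19) then satisfies the hypothesis of Proposition 2.2 with $\Lambda_0=0$. We must prove that $\mathcal J\ge\min E$.

By (c), $\tilde A^jt_0=\mathsf Et_j$ for $j\le d'$, and this equals $t_j$ for $j<d$. Together with (a), this gives
$$\|\tilde A^jt_0\|^2\le\ell(t_j^2)\quad(j\le d'),\qquad\|\tilde A^{j+1/2}t_0\|^2\le\ell(|z_j|^2)\quad(j<d).$$
Consequently
$$\mathcal J\ge\tfrac12\|P(\tilde A)^{1/2}t_0\|^2-\int G(x,t_0)\,d\mu.$$

Let $q\in\mathcal H$ be the right derivative of $G(x,\cdot)$ at $t_0$, so that $G(x,t_0)=qt_0-G^*(x,q)$. Put $T=P(A)^{-1}$ and $\tilde T=P(\tilde A)^{-1}$. Completing the square and then using (11), we get
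$$\mathcal J\ge\int G^*(x,q)\,d\mu-\tfrac12\langle q,\tilde Tq\rangle\ge\int_0^1\Big[\int_\Omega G^*(x,q_r)\,dx-\tfrac12\langle q_r,Tq_r\rangle\Big]dr.$$
By Fenchel's inequality, the bracket is at least $E(Tq_r)$, hence at least $\min E$. □

### 5.2. Necessity

Suppose that $1/P$ is not completely monotone. By partial fractions, there is $M>0$ such that
$$\frac1{P(s)}=\int_0^\infty k(\tau)e^{-s\tau}\,d\tau\qquad(s>M),$$
where $k$ is continuous, $|k(\tau)|\le Ce^{M\tau}$, and $k(\tau)>0$ for small $\tau>0$.

We claim that $k(\tau_0)<0$ for some $\tau_0>0$. By Landau's theorem [18, Ch. II], the abscissa of convergence of the Laplace transform of a nonnegative function, if finite, is a singular point of the transform. If $k\ge0$, this abscissa would be negative, and $1/P$ would be completely monotone. This proves the claim.

We now construct a thin ring around which the heat flow makes one turn in a time close to $\tau_0$.

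*Step 1: Green functions on a long ring.* Let
$$\Omega_R=\{(\varrho\cos\vartheta,\varrho\sin\vartheta,y'):\ |y|<1\},\qquad y=(\varrho-R,y')\in\mathbb R^{N-1},$$
with $\Gamma_0=\partial\Omega_R$. Put $L=2\pi R$. The double cover $\hat\Omega_R$ has the coordinate $\xi=R\vartheta\in\mathbb R/2L\mathbb Z$. Denote its deck transformation by $x\mapsto x^\sharp$, and let $o$ be the point $\xi=0$, $y=0$. Let $p_\tau$ be the Dirichlet heat kernel of $\hat\Omega_R$. Let $\lambda_0$ and $\psi>0$ be the first Dirichlet eigenvalue and eigenfunction of the unit ball of $\mathbb R^{N-1}$.

We claim that, for fixed $s>-\lambda_0$,
$$g_s:=\int_0^\infty e^{-s\tau}p_\tau(o,o^\sharp)\,d\tau\qquad\text{satisfies}\qquad\lim_{R\to\infty}\frac{\log g_s}L=-\sqrt{\lambda_0+s}.\tag{21}$$
The functions $b_\gamma=(R/\varrho)^{1/2}\psi(y)\cosh(\gamma(\xi-L))$ satisfy
$$\Delta b_\gamma=\Big(\frac{R^2}{\varrho^2}\gamma^2-\lambda_0+\frac1{4\varrho^2}\Big)b_\gamma.$$
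Taking $\gamma=0$ shows that the first eigenvalue of $\hat\Omega_R$ is at least $\lambda_0-O(R^{-2})$. So, for large $R$, the operator $-\Delta+s$ is uniformly coercive and satisfies the maximum principle.

On the sections $\xi=\pm1$, its Green function with pole $o$ lies between $c\psi$ and $C\psi$, with positive constants independent of $R$. The upper bound follows from coercivity and local elliptic estimates. The lower bound follows from comparison with the Green function of $\{|\xi|<2\}$ and Hopf's lemma.

On $\{1<\xi<2L-1\}$, for large $R$, the function $b_\gamma$ is a supersolution if $\gamma^2<\lambda_0+s$ and a subsolution if $\gamma^2>\lambda_0+s$. Comparison at $o^\sharp$ gives $g_s\le C/\cosh(\gamma(L-1))$ in the first case and $g_s\ge c/\cosh(\gamma(L-1))$ in the second. This proves (21).

*Step 2: a negative interaction.* Let $m_R$ be the probability measure $g_0^{-1}p_\tau(o,o^\sharp)\,d\tau$. By (21),
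$$\frac1L\log\int e^{-s\tau}\,dm_R\longrightarrow\sqrt{\lambda_0}-\sqrt{\lambda_0+s}=-\tau_*s+O(s^2),\qquad\tau_*=\frac1{2\sqrt{\lambda_0}}.$$
The exponential Chebyshev inequality, with small $s$ of either sign, shows that $\tau/L\to\tau_*$ in probability. Taking $s=-\lambda_0/2$ and using Jensen's inequality shows that $\int e^{M'\tau/L}\,dm_R$ stays bounded for every fixed $M'>0$. With $\varepsilon^2=\tau_0/(\tau_*L)$, it follows that
$$\int k(\varepsilon^2\tau)\,dm_R\longrightarrow k(\tau_0)<0.$$

Fix a large $R$, put $\Omega=\varepsilon\Omega_R$ and $\hat\Omega=\varepsilon\hat\Omega_R$, and keep the name $o$ for the rescaled point. The first eigenvalue of the Dirichlet Laplacian $\hat A$ on $\hat\Omega$ exceeds $M$. Hence the kernel $\hat K$ of $P(\hat A)^{-1}$ is the integral of $k$ against the heat kernel of $\hat\Omega$. It is continuous off the diagonal, and by scaling
$$\hat K(o,o^\sharp)=\varepsilon^{2-N}g_0\int k(\varepsilon^2\tau)\,dm_R<0.$$

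The kernel of $P(A)^{-1}$ on $\Omega$ is $K(x,x')=\hat K(x,x')+\hat K(x^\sharp,x')$. Since $k\ge0$ near $0$, it is lower semicontinuous with values in $(-\infty,+\infty]$. The eigenfunction expansion gives $K(o,o)=\sum_j\varphi_j(o)^2/P(\lambda_j)>0$, possibly infinite. So there is a small ball $U$ around $o$, which we identify with one of its lifts, such that
$$K(x,x')>0,\qquad\hat K(x^\sharp,x')<0\qquad\text{for }x,x'\in U.$$

*Step 3: the gap.* Take $G=\eta(x)|t|$, with $0\le\eta\in C_c^\infty(U)$ nonzero. Let $\eta^\sharp$ be the copy of $\eta$ on the other sheet, and put
$$e_0=\langle\eta,P(\hat A)^{-1}\eta\rangle,\qquad g=-\langle\eta^\sharp,P(\hat A)^{-1}\eta\rangle>0.$$
Since $K>0$ on $U\times U$,
$$\min E=-\tfrac12\sup_{|q|\le\eta}\langle q,P(A)^{-1}q\rangle=-\tfrac12(e_0-g).$$
On the other hand, the smooth function $\hat u=P(\hat A)^{-1}(\eta-\eta^\sharp)$ has energy at most $-(e_0+g)$ on $\hat\Omega$. It remains to show that every null minorant satisfies
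$$\int_{\hat\Omega}\Lambda[\hat u]=2c(\Lambda).\tag{22}$$
Indeed, this gives $c(\Lambda)\le-\frac12(e_0+g)=\min E-g$.

A function satisfying $\Delta^ju=0$ on the boundary for all $j\geq0$ can be cut off in $\vartheta$ without losing these conditions. To do so, multiply it by a cutoff and add a correction supported near the transition zone. The Taylor series of the correction, in even powers of the distance to the boundary, is determined recursively by the boundary conditions. Borel's lemma realizes it by a smooth function.

We can therefore pass from $0$ to $\hat u$ by finitely many modifications which preserve the boundary conditions, each supported in a sector of aperture less than $\pi$. Cut off the functions before and after one such modification, in the same way, outside a slightly larger sector. They descend to two elements of $X_\infty$, along which $\Lambda$ has the same integral. By locality, the modification does not change $\int_{\hat\Omega}\Lambda$. Hence $\int_{\hat\Omega}\Lambda[\hat u]=\int_{\hat\Omega}\Lambda[0]=2c(\Lambda)$, which is (22). □
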